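# ASYNCHRONOUS ADMM WITH MULTIPLE MASTERS: AN ORDER-OPTIMAL WINDOW FOR THE DUAL STEP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies asynchronous hybrid ADMM, in which several masters coordinate workers with $L$-smooth nonconvex costs under deterministic delays bounded by $\tau$. Let $\rho$, $\gamma$ and $\eta$ be the penalty, the proximal weight and the dual step. Suppose that the objective is bounded below, one master holds the regularizer, and $\gamma\gtrsim\tau\rho$. We prove that all limit points are KKT points whenever $\tau L^2\lesssim\eta\gamma\lesssim\rho^2/\tau$, with constants that depend only on the network. The regularizer may be nonconvex and discontinuous. The best squared residual decays as $O(1/k)$, and for coercive definable problems the whole primal-dual sequence converges. For $\gamma\ge\tau\rho$ and $\eta\le\rho$, explicit examples show that both ends of the window are optimal up to constants. Weighting updates by their age removes $\tau$ from these conditions and makes the iteration complexity linear in $\tau$. Finally, sharing a convex regularizer equally among the masters can prevent convergence for every $\rho$ and $\gamma$, so the guarantee previously stated for this method does not hold.

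***Index Terms***— Asynchronous optimization, ADMM, multiple masters, nonconvex optimization, step size

## 1. INTRODUCTION

A network of $N$ workers, each holding a private smooth cost $f_i$, is to solve

$$\min_{x\in\mathbb R^p}\ F(x):=\sum_{i=1}^N f_i(x)+h(x),\tag{1}$$

where $h$ is a possibly nonsmooth regularizer. Hybrid ADMM [2] lets any number of masters coordinate overlapping groups of workers. Ma, Ren, Giannakis and Haupt [1] proposed its asynchronous version, AH-ADMM.

Their Theorem 1, stated without proof, asserts convergence to KKT points under delays bounded by $\tau$. It takes twice differentiable $f_i$ with Lipschitz gradients, a convex $h$ shared equally among the masters, and a dual step equal to the penalty $\rho$. It requires $\rho$ to exceed a delay-independent threshold, and a proximal weight $\gamma$ of order at least $\tau^2\rho^2$.

We show that this statement fails for two separate reasons. Sharing $h$ can sustain a cycle even under a regular schedule, and an irregular schedule can destabilize the multipliers even when all costs vanish. We then prove a convergence theorem that covers a larger class of problems (1) and has stronger conclusions. It keeps the worker and master subproblems, and changes the step sizes and the placement of $h$.

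**Related work.** For one master, Chang et al. [3] prove that limit points are KKT points when $h$ is convex with compact domain and $\gamma$ grows quadratically in $\tau$. Other nonconvex asynchronous ADMM schemes are analyzed in [4–6], for different formulations or updates. On general networks, the results of [7, 8] concern convex problems with random activation.

Outside ADMM, the closest result is the gradient-tracking method of [9]. It treats nonconvex costs and a convex regularizer under bounded delays, for a sufficiently small step. The methods of [10] use delay-free steps, but they address convex problems and reach only approximate solutions.

In synchronous nonconvex ADMM, it is standard to control the multipliers through a smooth block [11, 12]. Our placement of $h$ follows this idea. We also borrow small dual steps from [13], and the addition of a squared multiplier error to the augmented Lagrangian from [14]. Rescaling steps to offset unequal update rates appears in [15]. The finite-length argument follows the pattern of [16].

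**Contributions.**

- C1) With $h$ at one master and $\gamma\gtrsim\tau\rho$, we prove subsequential convergence and a rate for $\tau L^2\lesssim\eta\gamma\lesssim\rho^2/\tau$, where $\eta$ is the dual step. The function $h$ need only be proper and lower semicontinuous, with $F$ bounded below. For coercive definable problems, the whole sequence converges.
- C2) With age-weighted steps, the same conclusions hold with $\rho=O(L)$, proximal weights $O(\tau L)$, and an iteration complexity linear in $\tau$.
- C3) For constant steps with $\gamma\ge\tau\rho$ and $\eta\le\rho$, both ends of the window are necessary up to constants on three fixed networks. A fourth example disproves [1, Theorem 1] for every $\rho$ and $\gamma$.

The constants in C1) and C2) depend on the network. Sec. 2 describes the algorithm and Sec. 3 the age weights. Sec. 4 proves convergence, Sec. 5 gives the examples, and Sec. 6 concludes.

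## 2. ASYNCHRONOUS HYBRID ADMM

### 2.1. Problem formulation

The network is a hypergraph on the workers. Master $j\in\{1,\dots,M\}$ is a hyperedge $\mathcal E_j$ containing $E_j$ workers. A *link* is a pair $t=(i,j)$ with $i\in\mathcal E_j$.

Worker $i$ holds $x_i$, master $j$ holds $z_j$, and link $t$ carries a multiplier $\lambda_t$. Write $y=(x,z)$, and define $K$ by $(Ky)_t=x_i-z_j$. Given functions $h_j$ with sum $h$, problem (1) becomes

$$\min_y\ \sum_i f_i(x_i)+\sum_j h_j(z_j)\quad\text{s. to}\quad Ky=0.\tag{2}$$

Its augmented Lagrangian is

$$\mathcal L_\rho(y,\lambda)=\sum_i f_i(x_i)+\sum_jh_j(z_j)+\langle\lambda,Ky\rangle+\frac\rho2\|Ky\|^2 .$$

**Assumption 1.** The hypergraph is connected. Each $\nabla f_i$ is $L$-Lipschitz, with $L>0$. The function $h$ is proper and lower semicontinuous, and $F^\star:=\inf F>-\infty$.

With $\partial$ the limiting subdifferential, define the residual

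$$\mathcal R(y,\lambda)=\operatorname{dist}^2\big(0,\partial_y\mathcal L_\rho(y,\lambda)\big)+L^2\|Ky\|^2 .$$

It vanishes exactly at the KKT points of (2). Let $\Pi$ be the orthogonal projector onto the range of $K$. Both $\mathcal L_\rho$ and $\mathcal R$ depend on $\lambda$ only through $\Pi\lambda$.

### 2.2. Updates and delays

At iteration $k$, one master $j=j_k$ serves a nonempty set $\mathcal A^k\subseteq\mathcal E_j$. The links $(i,j)$ with $i\in\mathcal A^k$ are called *active*. The updates are

$$x_i^{k+1}=\arg\min_x\ f_i(x)+\sum_{j':\,i\in\mathcal E_{j'}}\Big(\langle\hat\lambda_{ij'},x\rangle+\frac\rho2\|x-\hat z_{j'}\|^2\Big),\quad i\in\mathcal A^k,\tag{3a}$$

$$z_j^{k+1}\in\arg\min_z\ h_j(z)+\frac{\gamma_k}2\|z-z_j^k\|^2+\sum_{i\in\mathcal E_j}\Big(-\langle\lambda^k_{ij},z\rangle+\frac\rho2\|z-\hat x_i\|^2\Big),\tag{3b}$$

$$\lambda_{ij}^{k+1}=\lambda_{ij}^k+\eta_{ij}^k\,(x_i^{k+1}-z_j^{k+1}),\quad i\in\mathcal A^k.\tag{3c}$$

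All other variables keep their values. For active workers $\hat x_i=x_i^{k+1}$, while the other hatted values may be outdated.

We start from any $\lambda^0$ and any $z_j^0\in\operatorname{dom}h_j$, and compute $x^0$ from these by (3a). Variables with negative indices equal their initial values.

**Assumption 2.** Every link is active at least once in any $\tau$ consecutive iterations. Every possibly outdated value used at iteration $k$ has an index in $\{k-\tau+1,\dots,k\}$.

```
Algorithm 1: worker i
repeat
    compute x_i by (3a) from the stored z_j and λ_ij
    send x_i to the incident masters
    wait for at least one reply and store it
```

```
Algorithm 2: master j
repeat
    wait until a nonempty set A of workers has reported
    compute z_j by (3b), and λ_ij for i in A by (3c)
    send z_j and λ_ij to each i in A
```

By *constant steps* we mean $\gamma_k=\gamma$ and $\eta_t^k=\eta$. The method of [1] has constant steps, $\eta=\rho$ and $h_j=h/M$.

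Two details differ from the text of [1]. First, its delay bound refers to workers, which would allow a master never to update, so we impose the bound on links. Second, its displayed master update sums the $x_i$ over $\mathcal A^k$ only, whereas we retain the inactive workers, as in [3]. The two updates coincide when $\mathcal A^k=\mathcal E_{j_k}$, which is the case in our counterexample to [1, Theorem 1].

## 3. AGE-AWARE ACCELERATION

With constant steps, a busy link or master can accumulate $\tau$ times as much step length as a quiet one. Weighting by age removes this imbalance.

Let $a_k$ be the number of iterations since master $j_k$ last updated, and $a_t^k$ the number since the active link $t$ was last active. Everything counts as active at iteration $-1$, so all ages lie in $\{1,\dots,\tau\}$. The *age-weighted steps* are

$$\gamma_k=\frac{\tau}{a_k}\,\gamma,\qquad \eta_t^k=\frac{a_t^k}{\tau}\,\eta .\tag{4}$$

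They require each master to know $\tau$ and the ages of its own links. To treat both rules together, put

$$\kappa=\tau\ \text{ for constant steps},\qquad \kappa=1\ \text{ for age-weighted steps}.$$

## 4. CONVERGENCE ANALYSIS

Throughout this section, $h_1=h$ and $h_j=0$ for $j\ne1$. Any master may be labeled 1.

Let $K_0$ be $K$ without the columns of $z_1$. By connectivity, $K_0$ has full column rank and the same range as $K$. Put $J=K_0(K_0^\top K_0)^{-1}$, so that $JK_0^\top=\Pi$. Define the *multiplier error*

$$\pi(x,\lambda)=\Pi\lambda+J\,(\nabla f(x),0),$$

where $\nabla f(x)$ stacks the $\nabla f_i(x_i)$ and the zero fills the blocks of masters $2,\dots,M$. Let

$$\Delta=\mathcal L_\rho(y^0,\lambda^0)-F^\star+\|\pi(x^0,\lambda^0)\|^2/\rho .$$

**Theorem 1.** *There is a constant $C_\star$, depending only on the hypergraph, with the following property. Suppose that Assumptions 1 and 2 hold, master 1 holds $h$, and*

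$$\gamma\ge C_\star\kappa\rho,\qquad C_\star\kappa L^2\le\eta\gamma\le\frac{\rho^2}{C_\star\kappa}.\tag{5}$$

*Then the updates (3) are well defined, and the following hold.*

*(a) Both $Ky^k$ and the successive differences of $(y^k,\lambda^k)$ tend to zero. Every limit point of $(y^k,\Pi\lambda^k)$ is a KKT point of (2). This sequence is bounded if $\{z_1^k\}$ is bounded, which holds if $F$ is coercive.*

*(b) For every $k\ge3\tau$,*

$$\min_{m\le k}\mathcal R(y^m,\lambda^m)\le C_\star\,\frac{\tau\gamma\Delta}{k}.$$

*(c) Suppose that $\{z_1^k\}$ is bounded and that the $f_i$ and $h$ are definable in a common o-minimal structure, for instance semialgebraic. Then $(y^k,\lambda^k)$ has finite length and converges to a KKT point.*

The theorem covers $\ell_0$ penalties and sparsity or rank constraints. It needs no second derivatives and no random activation.

With constant steps, (5) can be met exactly when $\rho\ge C_\star\tau L$. With age-weighted steps one may take

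$$\rho=C_\star L,\qquad\gamma=C_\star^2L,\qquad\eta=L/C_\star .$$

Then every proximal weight is at most $C_\star^2\tau L$, and $\mathcal R\le\epsilon^2$ is reached within $O(\tau(1+L\Delta/\epsilon^2))$ iterations.

The proof eliminates $x$ and treats each group of $3\tau$ iterations as one perturbed primal-dual step.

### 4.1. Reduction to windows

Dividing the costs, the multipliers, $L$, $\gamma$ and $\eta$ by $\rho$ leaves the primal iterates unchanged. We therefore take $\rho=1$. With $\delta=1/C_\star$, condition (5) reads

$$\kappa/\gamma\le\delta,\qquad\kappa\eta\gamma\le\delta,\qquad\kappa L^2\le\delta\eta\gamma.\tag{6}$$

In particular, $\gamma\ge1/\delta$, $L\le\delta$, $\kappa\eta\le\delta^2$ and $\eta\le1/\gamma$.

Below, $C$ denotes constants that depend only on the hypergraph, and not on $\delta$. We take $\delta$ sufficiently small in terms of these constants. To begin with, let $L\le1/2$ and $\gamma\ge N$. The worker subproblems are then strongly convex. Since $h\ge F^\star-\sum_if_i$ and $\gamma_k>NL$, the master subproblems are coercive and have minimizers.

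Write $w=(z,\lambda)$ and define

$$\Phi(w)=\min_x\mathcal L_1(x,z,\lambda)=\Lambda(w)+h(z_1),$$

where $\Lambda$ is the minimum with $h$ omitted. Let $X(w)$ be the minimizer, and put $r(w)=K(X(w),z)$. Strong convexity makes $X$ and $r$ $C$-Lipschitz. Moreover,

$$\nabla_\lambda\Lambda=r,\qquad\nabla_{z_j}\Lambda=-\sum_{i\in\mathcal E_j}(\lambda_{ij}+r_{ij}),$$

so $\nabla\Lambda$ is $C$-Lipschitz too.

Window $n$ consists of the iterations $3\tau n\le k<3\tau(n+1)$. At its start, put

$$w_n=w^{3\tau n},\qquad r_n=r(w_n),\qquad\pi_n=\pi\big(X(w_n),\lambda^{3\tau n}\big).$$

Let $\ell_n^z$ and $\ell_n^\lambda$ be the path lengths of $z$ and $\lambda$ over window $n$. Set $\ell_n=\ell_n^z+\ell_n^\lambda$ and $\varepsilon_n=\ell_{n-1}+\ell_n$, with $\ell_{-1}=0$.

Let $\mu_k=1/(\gamma_k+E_{j_k})$, and let $\eta_{t,n}$ be the sum of the dual steps of link $t$ in window $n$.

**Lemma 1.** *In window $n$, every master $j$ and every link $t$ satisfy*

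$$\frac1\gamma\le\sum_{k:\,j_k=j}\mu_k\le\frac{4\kappa}\gamma,\qquad\eta\le\eta_{t,n}\le4\kappa\eta.\tag{7}$$

*Every value of $x_i$ held or read in the window is within $C\varepsilon_n$ of $X_i(w_n)$. Update (3b) minimizes*

$$h_j(z)+\langle G^k,z-z_j^k\rangle+\frac{\|z-z_j^k\|^2}{2\mu_k},\qquad\text{where }\ \|G^k-\nabla_{z_j}\Lambda(w_n)\|\le C\varepsilon_n.\tag{8}$$

*The difference $x_i^{k+1}-z_j^{k+1}$ in (3c) is within $C\varepsilon_n$ of $(r_n)_{ij}$.*

*Proof.* We have $1/(2\gamma_k)\le\mu_k\le1/\gamma_k$. Each master and link is active between $3$ and $3\tau$ times in a window, which gives (7) for constant steps. Its ages in a window sum to a number between $2\tau$ and $4\tau$, which gives (7) for the steps (4).

A value of $x_i$ held or read at iteration $k$ was computed after iteration $k-2\tau$, from values of $z$ and $\lambda$ with indices above $k-3\tau$. These inputs are within $\varepsilon_n$ of the corresponding blocks of $w_n$. The Lipschitz continuity of $X_i$ gives the claim about $x_i$, and hence the claim about (3c).

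Finally, expanding (3b) around $z_j^k$ gives (8) with $G^k=\sum_{i\in\mathcal E_j}(z_j^k-\hat x_i-\lambda_{ij}^k)$. ∎

### 4.2. A decreasing potential

Define

$$P_n=\sum_{k\text{ in window }n}\frac{\|z^{k+1}-z^k\|^2}{\mu_k},\qquad R_n=\sum_t\eta_{t,n}\|(r_n)_t\|^2,\qquad S_n=P_n+R_n+\varepsilon_n^2,$$

and $S_{-1}=0$. By (7), each master has an update $k$ in window $n$ for which

$$\|z^{k+1}-z^k\|^2/\mu_k^2\le\gamma P_n.\tag{9}$$

Let $e_n=(\nabla_{z_j}\Lambda(w_n))_{j\ne1}$.

**Lemma 2.** *We have $\pi_n=-r_n+J(0,e_n)$, where the zero fills the worker blocks. Furthermore,*

$$\|e_n\|^2\le C\gamma S_n,\qquad\|r_n\|^2+\|\pi_n\|^2\le\frac{CS_n}\eta,\qquad(\ell_n^\lambda)^2\le C\kappa\eta S_n,\qquad\ell_n^2\le\frac{C\kappa S_n}\gamma.\tag{10}$$

*Proof.* The optimality of $X$ and the formula for $\nabla_z\Lambda$ give, at $w_n$,

$$K_0^\top(\lambda+r_n)+(\nabla f(X),0)=(0,e_n).$$

Multiplying by $J$ and using $\Pi r_n=r_n$ proves the identity.

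For $j\neq1$, (8) gives $z_j^{k+1}-z_j^k=-\mu_kG^k$. Hence (9) yields the bound on $e_n$. By (7), $\|r_n\|^2\le R_n/\eta$. The bound on $\pi_n$ follows from the identity and $\gamma\le1/\eta$.

Lemma 1 and the Cauchy–Schwarz inequality give

$$\ell_n^\lambda\le\sum_t\eta_{t,n}\big(\|(r_n)_t\|+C\varepsilon_n\big)\le C\sqrt{\kappa\eta R_n}+C\kappa\eta\,\varepsilon_n,$$

$$(\ell_n^z)^2\le P_n\sum_k\mu_k\le C\kappa P_n/\gamma .$$

Since $\kappa\eta\le1$ and $\eta\le1/\gamma$, the last two bounds in (10) follow. ∎

**Lemma 3.** *For sufficiently small $\delta$, the potential $V_n=\Phi(w_n)+\|\pi_n\|^2+S_{n-1}/4$ satisfies*

$$V_{n+1}\le V_n-\tfrac18(S_n+S_{n-1}),\qquad V_n\ge F(z_1^{3\tau n}).\tag{11}$$

*Proof.* In (8), compare the minimizer with $z_j^k$. Sum the resulting inequalities and use the Lipschitz continuity of $\nabla\Lambda$. For $3\tau n\le k_1\le k_2\le3\tau(n+1)$, this gives

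$$\Phi(w^{k_2})-\Phi(w^{k_1})\le-\sum_{k=k_1}^{k_2-1}\frac{\|z^{k+1}-z^k\|^2}{2\mu_k}+\langle r_n,\lambda^{k_2}-\lambda^{k_1}\rangle+C\varepsilon_n^2.\tag{12}$$

Let $d_n$ be the change of $\lambda$ over the whole window. The vector $\pi_{n+1}-\pi_n$ differs from $\Pi d_n$ by at most $CL\ell_n$. Since $\Pi\pi_n=\pi_n$, the identity of Lemma 2 yields

$$\|\pi_{n+1}\|^2-\|\pi_n\|^2\le-2\langle r_n,d_n\rangle+C\big(\|e_n\|\ell_n^\lambda+L\|\pi_n\|\ell_n+\ell_n^2\big).\tag{13}$$

Lemma 1 also gives

$$|\langle r_n,d_n\rangle-R_n|\le C\varepsilon_n\sqrt{\kappa\eta R_n}\le C\sqrt\delta\,S_n .$$

The two ends of the window in (5) control the two cross terms in (13). Indeed, by (10) and (6),

$$\|e_n\|\ell_n^\lambda\le C\sqrt{\kappa\eta\gamma}\,S_n\le C\sqrt\delta\,S_n,\qquad L\|\pi_n\|\ell_n\le C\sqrt{\frac{\kappa L^2}{\eta\gamma}}\,S_n\le C\sqrt\delta\,S_n .$$

They also give $\varepsilon_n^2\le C\delta(S_n+S_{n-1})$. Add (13) to (12), taken over the whole window, and use $P_n+R_n=S_n-\varepsilon_n^2$. We obtain

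$$\Phi(w_{n+1})+\|\pi_{n+1}\|^2\le\Phi(w_n)+\|\pi_n\|^2-\tfrac12S_n+C\sqrt\delta\,(S_n+S_{n-1}).$$

Taking $C\sqrt\delta\le1/8$ proves the first claim.

For the second claim, work at $w_n$. Let $\tilde y$ stack the differences $X_i-z_1$ and $z_j-z_1$, $j\ne1$. Then $r_n=K_0\tilde y$ and $\|\tilde y\|\le C\|r_n\|$. Smoothness gives

$$f_i(X_i)\ge f_i(z_1)+\langle\nabla f_i(X_i),X_i-z_1\rangle-\tfrac L2\|X_i-z_1\|^2 .$$

Since $J^\top K_0=I$, we have $\langle K_0^\top\lambda+(\nabla f(X),0),\tilde y\rangle=\langle\pi_n,r_n\rangle$. Therefore

$$\Phi(w_n)+\|\pi_n\|^2\ge F(z_1)+\|\pi_n\|^2+\langle\pi_n,r_n\rangle+(\tfrac12-CL)\|r_n\|^2 .$$

The right side is at least $F(z_1)$ once $CL\le1/4$. ∎

### 4.3. Proof of Theorem 1

By (11), $V_n$ decreases to a limit $V^\star\ge F^\star$, and $\sum_nS_n\le8\Delta$.

In window $n$, choose an update $k$ of master 1 satisfying (9), and put $m_n=k+1$. Its optimality condition is

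$$-G^k-(z_1^{k+1}-z_1^k)/\mu_k\in\partial h(z_1^{m_n}).$$

Together with (8)–(10), this gives

$$\operatorname{dist}^2\big(0,\partial_z\Phi(w^{m_n})\big)\le C\gamma S_n,\qquad\|r(w^{m_n})\|^2\le CS_n/\eta.\tag{14}$$

*Part (b).* By Lemma 1, $\|x^{m_n}-X(w^{m_n})\|\le C\varepsilon_n$. Since $L^2\le\eta\gamma$, (14) implies $\mathcal R(y^{m_n},\lambda^{m_n})\le C\gamma S_n$. The first $k\ge3\tau$ iterations contain at least $k/(6\tau)$ complete windows. Averaging over them proves (b), after enlarging $C_\star$ if necessary. The bound is unchanged when the normalization is undone.

*Part (a).* Since $S_n\to0$, (10) shows that $\ell_n$, $r_n$ and $\pi_n$ tend to zero. With Lemma 1, this proves the claims about $Ky^k$ and the successive differences.

If $F$ is coercive, (11) and $\ell_n\to0$ bound $z_1^k$. If $z_1^k$ is bounded, then $Ky^k\to0$ bounds $y^k$, and $\pi_n\to0$ bounds $\Pi\lambda^k$.

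Any limit point $(y^\star,\lambda^\star)$ of $(y^k,\Pi\lambda^k)$ is also attained along a subsequence of the indices $m_n$. Along it, $G^{m_n-1}$ is bounded, and the $\mu_k$ are bounded away from zero. Comparing the minimizer in (8) with $z_1^\star$ gives $\limsup h(z_1^{m_n})\le h(z_1^\star)$. This limsup is finite, by comparison with any fixed point of $\operatorname{dom}h$. Lower semicontinuity now yields $h(z_1^{m_n})\to h(z_1^\star)<\infty$. We may therefore pass to the limit in the limiting subdifferential, and obtain $\mathcal R(y^\star,\lambda^\star)=0$.

*Part (c).* Here constants $C'$ may depend on all parameters. The function $\Phi$ is lower semicontinuous and definable. We use the nonsmooth Kurdyka–Łojasiewicz inequality [17, Theorem 11 of the arXiv version]. On any ball, it provides $t_0>0$ and a continuous, strictly increasing, definable $\psi$ on $[0,t_0)$, of class $C^1$ on $(0,t_0)$ and with $\psi(0)=0$, such that

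$$\psi'(|\Phi(w)-V^\star|)\operatorname{dist}(0,\partial\Phi(w))\ge1\quad\text{if }\ 0<|\Phi(w)-V^\star|<t_0.\tag{15}$$

Since $\Phi$ depends on $\lambda$ only through $\Pi\lambda$, part (a) lets us use one $\psi$ for all iterates.

Near zero, $\psi'$ is monotone. If it is nondecreasing, replace $\psi$ by a linear function with a larger derivative. Thus $\psi$ may be taken concave. Adding $2\sqrt t$, we may also assume $\psi'(t)\ge t^{-1/2}$.

Apply (12) before and after $m_n$. Using (10) and $\|\pi_{n+1}-\pi_n\|\le C\ell_n$, we get

$$V_{n+1}-C'S_n\le\Phi(w^{m_n})\le V_n+C'S_n .$$

Hence $\Phi(w^{m_n})\to V^\star$. Also, $t_n:=(V_n-V^\star)/2$ satisfies

$$t_{n+1}\le\max\{|\Phi(w^{m_n})-V^\star|,\ C'S_n\}.$$

For large $n$ with $t_{n+1}>0$, relations (14), (15) and the properties of $\psi$ give $1/\psi'(t_{n+1})\le C'\sqrt{S_n}$. By (11), $t_{n+1}-t_{n+2}\ge S_n/16$. Concavity then yields

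$$\sqrt{S_n}\le C'\big(\psi(t_{n+1})-\psi(t_{n+2})\big).$$

This also holds if $t_{n+1}=0$, because then $S_n=0$.

Consequently $\sum_n\sqrt{S_n}<\infty$, and so $\sum_n\varepsilon_n<\infty$. Thus $w^k$ has finite length, and by Lemma 1 so does $x^k$. The limit is a KKT point by (a). ∎

## 5. WORST-CASE EXAMPLES

This section concerns constant steps. The first result shows that the window in (5) has the correct order.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $\tau\ge3$, $0<L<\rho$, $0<\eta\le\rho$ and $\gamma\ge\tau\rho$. Suppose that*

$$\eta\gamma\ge C_0\rho^2/\tau\qquad\text{or}\qquad\eta\gamma\le\tau L^2/3 .$$

*Then, on one of three fixed hypergraphs, there is an instance satisfying Assumptions 1 and 2 whose iterates grow exponentially. It has $p=1$, $h=0$ and quadratic costs. In the first case all costs are zero.*

Within this parameter range, convergence on all three networks thus requires $\rho>\tau L/\sqrt{3C_0}$, which matches Theorem 1. The full dual step $\eta=\rho$ fails as soon as $\tau^2\ge C_0$, however large $\gamma$ is. This contrasts with the single-master result [3].

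The second result explains why Theorem 1 gives $h$ to one master.

**Theorem 3.** *Let $\rho,L>0$, $\gamma\ge0$ and $0<\eta\le\rho$. There is an instance with three workers, two masters, $L$-smooth quadratic costs on $\mathbb R^4$, and a closed convex $h$ with compact domain, with the following property. If $h_1=h_2=h/2$ and the masters alternate, each serving all its workers, then for a suitable initial point $\|z_1^k-z_2^k\|$ is a positive constant.*

No limit point of this run is feasible. The initial value $x^0$ is never read, so it can be chosen to make $\mathcal L_\rho(y^0,\lambda^0)\ge F^\star$, as [1] requires. Taking $\eta=\rho$ therefore disproves [1, Theorem 1].

In all examples, we normalize to $\rho=1$, every hatted value is current, and symbols are local to each subsection.

In Secs. 5.1–5.3, each master also has a private *idle worker* with zero cost, served at every update of that master. This worker returns $x=z_j^k-\lambda$, so its contribution to (3b) is $\frac12\|z-z_j^k\|^2$ plus a constant. We may therefore omit idle workers, replace $\gamma$ by $g=\gamma+1$, and let a master update without serving anyone else. These three examples are linear with periodic schedules, so it suffices to find a period map with spectral radius above one.

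### 5.1. Resonance between two masters

We show that divergence occurs whenever $\eta\gamma\ge c_0$, for an absolute constant $c_0$.

Connect one zero-cost worker to two masters. Put $a=\lambda_1$, $b=-\lambda_2$, $d=z_1-z_2$ and $\phi=(a+b-d)/2$. When master 1 serves the worker,

$$d\leftarrow d+\frac\phi{g+1},\qquad a\leftarrow a+\eta\Big(\phi-a-\frac\phi{g+1}\Big).$$

When master 2 serves it, the same formulas hold with $b$ in place of $a$.

*Block 2* consists of these two updates in this order. *Block 3* inserts between them one update of master 1 without the shared worker. The inserted update adds

$$\frac{\phi-\phi/(g+1)+a^+-a}{g+1}$$

to $d$, where $\phi$, $a$ and $a^+$ refer to the preceding update. Any concatenation of blocks satisfies Assumption 2 with $\tau=3$.

Set $\theta=(\eta(g+1))^{-1/2}$ and $q=d/\theta$. Block $n\in\{2,3\}$ acts on $(a,b,q)$ by a matrix $I+\eta N_n(\eta,\theta)$, where $N_n$ is polynomial in $(\eta,\theta)$.

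At $\theta=0$, both blocks multiply $a-b$ by $(1-\eta/2)^2$, and they preserve $q$ and

$$m=\frac{(1-\eta/2)a+b}{2-\eta/2}.$$

Thus $N_n(\eta,0)$ has a double semisimple eigenvalue $0$ and the eigenvalue $-(1-\eta/4)\le-3/4$. Starting from $a=b$, the formulas above give

$$m^+=m-\eta\theta\beta q+O(\eta\theta^2),\qquad q^+=q+\eta\theta nm+O(\eta\theta^2),\qquad\beta=\frac2{4-\eta}.$$

The spectral gap is uniform for $\eta\in[0,1]$. Hence $N_n$ can be block diagonalized for small $\theta$, uniformly in $\eta$ [18, Ch. II]. Its two-dimensional block is $\theta A_n+O(\theta^2)$, where $A_n$ is the matrix of the oscillator

$$\dot m=-\beta q,\qquad\dot q=nm .$$

As $\theta\to0$, the product of $\lfloor t/(\eta\theta)\rfloor$ copies of block $n$ therefore converges, uniformly in $\eta$, to the projection $(a,b,q)\mapsto(m,m,q)$ followed by the time-$t$ flow of this oscillator.

Run block 3 for a quarter of its oscillation period, and then block 2 for a quarter of its own. In the limit,

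$$(m,q)=(1,0)\ \longmapsto\ (0,\sqrt{3/\beta})\ \longmapsto\ (-\sqrt{3/2},\,0).$$

The period map consequently has spectral radius above one whenever $\theta$ is below an absolute constant. This gives $c_0$.

### 5.2. Bursts on a tree of masters

Now suppose that $\eta\gamma<c_0$ and $\tau\eta\gamma\ge C_0$. Then $\gamma\ge\tau>C_0/c_0$ and $\eta<c_0/\gamma$. Taking $C_0$ large therefore makes $\tau$ and $\gamma$ large and $\eta$ small.

Arrange six masters in a tree with two adjacent hubs and two leaves at each hub. Put one zero-cost worker on each of the five edges. Every update serves all workers of the updating master.

For the worker $i$ between masters $j$ and $j'$, call $z_j-\lambda_{ij}$ the *message* from $j$ to $j'$. Update (3a) averages the two messages on the edge.

*Complete relaxation.* Hold all masters but $j$ fixed. The fixed point of the update of $j$ satisfies $x_i=z_j$ and $\sum_i\lambda_{ij}=0$. Thus $z_j$ is the mean of the incoming messages, and an incoming message $u$ is answered by $2z_j-u$. This is the reflection rule familiar from the primal-dual method of multipliers [19]. Let $Q_j$ be the linear map on $(z,\lambda)$ that moves master $j$ and its multipliers to this fixed point.

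Apply these maps to the two hubs alternately. After hub step $n$, also relax that hub's leaves if $\sigma_n=1$, and skip them if $\sigma_n=0$. Start with equal messages from the two leaves of each hub. Let $b_n$ be the leaf message received at hub step $n$, and $m_n$ the message then sent to the other hub. With $v_n=m_{n-1}-b_n$, the reflection rule gives

$$m_n=b_n-\tfrac13v_n,\qquad b_{n+2}=b_n+\tfrac23\sigma_nv_n .$$

Eliminating $m_n$ and $b_n$ yields

$$v_{n+2}=-\tfrac43v_{n+1}-\tfrac{1+2\sigma_n}3v_n,$$

and $(v_0,v_1)$ can be chosen freely. For the periodic pattern $\sigma=(1,1,1,0)$, the period matrix is

$$\begin{pmatrix}-4/3&-1/3\\1&0\end{pmatrix}\begin{pmatrix}-4/3&-1\\1&0\end{pmatrix}^3 .$$

Its trace is $-116/81$ and its determinant is $1/3$. Its characteristic polynomial equals $-8/81$ at $-1$, so it has an eigenvalue below $-1$. Hence a fixed finite product of the $Q_j$ has spectral radius above one.

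*Approximation by admissible schedules.* Let $G_j$ be the matrix of one actual update of master $j$. Measure deviations from its fixed point. Let $u$ be the deviation of $z_j$, and $\xi$ the mean deviation of its multipliers. With $\nu=E_j/(2(g+E_j))$,

$$u^+=(1-\nu)u+\nu\xi,\qquad\xi^+=\big(1-\eta(\tfrac12+\nu)\big)\xi-\eta(\tfrac12-\nu)u .$$

Differences between the multiplier deviations contract by $1-\eta/2$.

The quantity $\max(|u|,|\xi|)$ does not increase. For small $\eta$ and $\nu$, direct expansion shows that

$$\frac{u^2}\nu+\frac{\xi^2}{\eta(1/2-\nu)}$$

decreases by at least $u^2+\xi^2$ per update. Since $1/\nu\le C/\eta$, these facts imply

$$\|G_j^s\|\le C,\qquad\|G_j^s-Q_j\|\le C/\sqrt{\eta s}\qquad(s\ge1),$$

with absolute constants.

Replace each $Q_j$ by a burst of $s=\lceil t/\eta\rceil$ updates of master $j$. Insert a sweep of all six masters at the start of the burst, and after every $\lfloor\tau/2\rfloor$ of its updates. For $\tau\ge12$, this schedule satisfies Assumption 2.

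A burst has $O(1+s/\tau)$ inserted updates, each with matrix $I+O(1/\gamma)$. Expand the product in these perturbations and use the bound on the powers of $G_j$. The resulting matrix differs from $Q_j$ by at most

$$\frac C{\sqrt t}+C\left[\exp\Big(\frac C\gamma+\frac{Ct}{\tau\eta\gamma}\Big)-1\right].$$

Choose first $t$ and then $C_0$ large. By continuity, the spectral radius of the period map remains above one. Together with Sec. 5.1, this proves the first case of Theorem 2.

### 5.3. A dual step that is too small

Suppose that $\eta\gamma\le\tau L^2/3$. Take one master and two workers with costs $\pm Lx^2/2$. Serve both at iterations $0,\tau,2\tau,\dots$, and neither in between.

We seek a state with $z^0=1$ that is multiplied by $1+s$ over one period, where $s>0$. Write $z^1=1+e$. Updates (3a) and (3c) require

$$(1\pm L)x_\pm=1-\lambda_\pm,\qquad s\lambda_\pm=\eta(x_\pm-1-e).$$

Solving these equations gives

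$$\bar r:=\frac{x_++x_-}2-1-e=\frac{(1+e)s^2L^2-es(s+\eta)}{(s+\eta)^2-s^2L^2}.$$

The first master update requires

$$ge=2\bar r\,(s+\eta)/s.\tag{16}$$

The remaining $\tau-1$ updates move $z$ a fraction $\vartheta=1-(g/(g+2))^{\tau-1}$ of the way to the mean of $(1+s)\lambda_\pm+x_\pm$. Given (16), the condition $z^\tau=1+s$ becomes

$$s=e\,n(s),\qquad n(s)=1+\frac{\vartheta g}2\Big(1+\frac{\eta s}{\eta+s}\Big).$$

Put $e=s/n(s)$. Then (16) is equivalent to

$$g\big((s+\eta)^2-s^2L^2\big)+2(s+\eta)^2=2L^2(s+\eta)\big(n(s)+s\big).\tag{17}$$

Bernoulli's inequality and $g\ge\tau$ give

$$n(0)\ge1+\frac{(\tau-1)g}{g+2(\tau-1)}>\frac\tau3 .$$

Also, $(g+2)\eta\le2\gamma\eta\le2\tau L^2/3$. Hence the left side of (17) is smaller than the right side at $s=0$. For large $s$ it is larger, because $n$ is bounded and $L<1$. So (17) has a positive root, which completes the proof of Theorem 2. ∎

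### 5.4. A cycle caused by sharing the regularizer

We now prove Theorem 3. The masters are $\mathcal E_1=\{0,1\}$ and $\mathcal E_2=\{0,2\}$. Identify $\mathbb R^4$ with $\mathbb C^2$, with inner product $\operatorname{Re}u^*v$. Choose $l>0$ with $2l\le\min(L,1/2)$ and $4l^2\le\eta$. Put

$$H=-l\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad S=\begin{pmatrix}1&0\\0&-1\end{pmatrix},$$

and let $f_0=0$, $f_1(x)=\frac12x^*Hx$ and $f_2(x)=f_1(Sx)$.

For small $\omega>0$ and a number $b>0$ to be chosen, let $\zeta=e^{\mathrm i\omega}$, $U=\zeta S$ and $z=(1,\omega b)^\top$. Initialize

$$(z_1,\lambda_{01},\lambda_{11})=U^{-2}(z,\lambda,\lambda'),\qquad(z_2,\lambda_{02},\lambda_{22})=U^{-1}(z,\lambda,\lambda').$$

We will choose $\lambda$, $\lambda'$, $b$ and a $U$-invariant $h$ so that the first update of master 1 produces $(z,\lambda,\lambda')$. The new state is then the old state multiplied by $U$, with the two sides exchanged. The problem has this symmetry and all subproblems are strongly convex, so the pattern repeats forever. In particular,

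$$\|z_1^k-z_2^k\|=\|z-U^{-1}z\|>0\quad\text{for all }k.$$

*The shared worker.* Updates (3a) and (3c) require

$$x_0=\tfrac12(\zeta^{-2}I+\zeta^{-1}S)(z-\lambda),\qquad(1-\zeta^{-2})\lambda=\eta(x_0-z).$$

For small $\omega>0$, these determine $\lambda$ coordinatewise. With $\beta=2\eta/(4-\eta)$, we find

$$\phi_0:=\zeta^{-2}\lambda+x_0-z=\begin{pmatrix}-\frac32\mathrm i\omega+O(\omega^2)\\ \mathrm i\beta b+O(\omega)\end{pmatrix}.$$

Here and below, the error terms are uniform for bounded $b$.

*The private worker.* The corresponding equations are

$$Hx_1+\zeta^{-2}\lambda'+x_1-\zeta^{-2}z=0,\qquad(1-\zeta^{-2})\lambda'=\eta(x_1-z).$$

This system is nonsingular at $\omega=0$, and it gives $x_1=z-(2\mathrm i\omega/\eta)Hz+O(\omega^2)$. Hence

$$\phi_1:=\zeta^{-2}\lambda'+x_1-z=-Hz+\frac{2\mathrm i\omega}\eta H^2z-2\mathrm i\omega z+O(\omega^2).$$

*The master.* For convex $h_1$, update (3b) returns $z$ exactly when

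$$s:=\phi_0+\phi_1-\gamma(1-\zeta^{-2})z\in\partial h_1(z).$$

The expansions above yield

$$\frac{\operatorname{Im}(z^*s)}\omega=\beta b^2-\Big(2\gamma+\frac72-\frac{4l^2}\eta\Big)+O(\omega).$$

The term in parentheses is positive, and we write it as $\beta b_0^2$ with $b_0>0$. For small $\omega$, the intermediate value theorem provides $b\in[b_0/2,2b_0]$ for which $s^*z$ is real.

We have $s^*z=l+O(\omega)>0$, and the second coordinate of $s$ is $s_{(2)}=l+\mathrm i\beta b+O(\omega)$. Since $s^*Sz=s^*z-2\omega b\,\overline{s_{(2)}}$,

$$|s^*Sz|^2=(s^*z)^2-4\omega bl^2+O(\omega^2)<(s^*z)^2$$

for small $\omega$. Define

$$h_1(v)=h_2(v)=\begin{cases}\max\{|s^*v|,\ |s^*Sv|\},&\|v\|\le2,\\+\infty,&\text{otherwise.}\end{cases}$$

This function is closed, convex and $U$-invariant. It satisfies $h_1(v)\ge\operatorname{Re}s^*v$, with equality at $v=z$. Thus $s\in\partial h_1(z)$, and $h=2h_1$ proves Theorem 3. ∎

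## 6. CONCLUSIONS

With several masters, a large penalty and a large proximal weight do not by themselves make asynchronous ADMM converge. If one master holds the regularizer and $\gamma\gtrsim\tau\rho$, the window $\tau L^2\lesssim\eta\gamma\lesssim\rho^2/\tau$ guarantees KKT limit points for constant steps, and it is optimal in order. Age-weighted steps give the same guarantees with a delay-independent penalty and a complexity linear in $\tau$. Neither result needs a convex regularizer.

We have not optimized the dependence on the topology. The constant-step regime $\gamma\ll\tau\rho$ is not characterized here.
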